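\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Asymptotically Lightest Error Tails for Differentially Private Sums with Symmetric Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Light-tailed noise is used in differential privacy (DP) to keep outliers rare when many answers are released together. We determine how rare they can be. We consider $k$-dimensional sums over datasets of unrestricted size, where each record obeys an arbitrary constraint that is preserved by permuting coordinates and by reducing their absolute values. Let $p=\lceil\log(1/\delta)\rceil$. We assume that $\eps\le1$, that $\delta$ is below a large fixed power of $\eps/e$, and that $k/p$ is large. We characterize the error tails of all $(\eps,\delta)$-DP mechanisms, including correlated, biased and data-dependent ones, at all outlier probabilities down to $\max\{\delta,p/k\}$. The characterization is tight up to a factor arbitrarily close to one and an additive term of the order of the typical error. In this sense, every mechanism is matched at all these probabilities at once by independent log-concave noise. We then solve the resulting variational problem when a record affects at most $s$ answers and has Euclidean norm at most $\Delta_2$. As $t\to\infty$ within the above range, with $\log(1/\eps)=o(p)$, the smallest error that is exceeded with probability at most $e^{-t}$ is asymptotic to $\Delta_2\sqrt s\,t/\eps$ for $st\le2p$, and to $2\Delta_2\sqrt{p(t-p/s)}/\eps$ otherwise. Laplace noise attains the first value. The offset-symmetric Gaussian noise of Sadeghi and Korki attains the second, and is thus asymptotically optimal among all mechanisms.
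\end{abstract}

\begin{IEEEkeywords}
Differential privacy, outliers, offset-symmetric Gaussian tails, log-concave noise, lower bounds, complete mixability.
\end{IEEEkeywords}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS,DKMMN} protects individuals by randomizing the answers to queries. In a large release, such as a census, some answers will land far from the truth, and the tail of the error decides how many. This concern led Sadeghi and Korki~\cite{SK} to propose the following hybrid of the Laplace and Gaussian distributions.

\begin{definition}[OSGT Distribution~\cite{SK}]
For $m\ge0$ and $\sigma>0$, the offset-symmetric Gaussian tails (OSGT) distribution has density proportional to
$\exp\left(-(y^2+2m|y|)/(2\sigma^2)\right)$.
\end{definition}

They showed that it can be more private than a Gaussian of the same variance, and that its tail lies between the Gaussian and Laplace tails. Such comparisons do not say how much further one could go with another density, with correlated noise, or with a mechanism that does not add noise at all. We therefore ask:

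\emph{Among all $(\eps,\delta)$-DP mechanisms for a high-dimensional query, how light can the tail of the error be, and which mechanism attains it?}

We answer this question asymptotically for sums with any symmetric sensitivity set, over the range of outlier probabilities given below. For sparse records of bounded Euclidean norm, the optimization over all mechanisms leads to the OSGT family.

\subsection{Related Work}

For one query, optimal and nearly optimal noise distributions are given in~\cite{GV,GDGK}. Awan and Ramasethu~\cite{AR} proved that log-concave canonical noise is stochastically smallest among scalar additive noises with the same privacy guarantees at all shifts. Our Corollary~\ref{cor:iid} can be viewed as an asymptotic, high-dimensional counterpart of their result.

In higher dimensions, Hardt and Talwar~\cite{HT} introduced the $K$-norm mechanism and packing lower bounds. Wei, Bienstock and Polychroniadou~\cite{WBP} showed that, for small $\delta$ and Euclidean sensitivity, the Gaussian has asymptotically optimal mean square error among additive noises as the dimension grows. Other shapes of noise are proposed or optimized in~\cite{MK,Gilani,ZOZ}. These works do not determine the best possible tail.

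The closest results concern the largest error among $k$ queries that may all change by one. After the work of Steinke and Ullman~\cite{SU} and Ganesh and Zhao~\cite{GZ}, its optimal order was attained by Dagan and Kur~\cite{DK} and by Ghazi, Kumar and Manurangsi~\cite{GKM}. These results treat one sensitivity set, the cube, up to constant factors. Dagan and Kur control privacy by bounding the slope of the log-density in terms of its value, and we use this idea. They also prove a limitation of i.i.d.\ bounded unimodal noise. Harrison and Manurangsi~\cite{HM} design partition selection rules under joint sparsity and norm bounds, and numerically optimize the tail of scalar noise. We are not aware of an earlier lower bound on error tails with a sharp constant for general symmetric sensitivity, or of an optimality theorem for the OSGT mechanism.

Our proofs borrow three further ideas. Averaging over datasets to obtain data-independent noise is a known reduction~\cite{BDKT}. Comparing an exchangeable vector with samples from its empirical distribution is the idea behind finite de Finetti theorems~\cite{DF}, although their additive error is too large for events of probability near $\delta$. Our bound on the typical error is a version of the tracing arguments in~\cite{SU,DSSUV}.

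\subsection{Main Contributions}

Write $p=\lceil\log(1/\delta)\rceil$. Our optimality statements are worst case over datasets of unrestricted size. They assume $\eps\le1$, that $p/\log(e/\eps)$ and $k/p$ are large, and that the outlier probability $e^{-t}$ satisfies $t\le\min\{p,\log(k/p)\}$.

\begin{itemize}
\item For every symmetric sensitivity set, we characterize the achievable error tails by a family of linear inequalities on a function of one variable (Theorem~\ref{thm:main}). The loss is a factor $1+\eta$, for any fixed $\eta>0$, and an additive multiple of the typical error. With this loss, every mechanism is matched at all levels $t$ by a single i.i.d.\ log-concave noise (Corollary~\ref{cor:iid}).

\item For $s$-sparse records of bounded Euclidean norm, we find the optimal error with its sharp constant as $t\to\infty$ and $\log(1/\eps)=o(p)$ (Theorem~\ref{thm:osgt}). Laplace noise is asymptotically optimal up to $t=2p/s$, and OSGT noise beyond that point.

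\item For every separable convex constraint, we give an explicit formula for the optimal tail up to absolute constants. One noise attains it at all levels above an absolute constant. Under joint $1$-norm and $2$-norm bounds, one OSGT noise does so (Theorem~\ref{thm:all}).
\end{itemize}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:tails} states the general characterization, and Section~\ref{sec:osgt} applies it. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and $\norm{v}_0$ is the number of nonzero entries of $v$.

\begin{definition}[Symmetric Sensitivity Set]
A compact set $K\subset\R^k$ containing a nonzero vector is symmetric if it is invariant under permutations of the coordinates, and if $v\in K$ and $|w_i|\le|v_i|$ for all $i$ imply $w\in K$. It need not be convex.
\end{definition}

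A dataset $x$ is a finite multiset of vectors in $K$, and the query $q(x)$ is their sum. Two datasets are neighbors if one is obtained from the other by adding a record.

\begin{definition}[Approximate Differential Privacy]
A mechanism $M$ with outputs in $\R^k$ is $(\eps,\delta)$-DP if $\Prob[M(x)\in A]\le e^\eps\Prob[M(x')\in A]+\delta$ for all neighbors $x,x'$ and all Borel sets $A$.
\end{definition}

\begin{definition}[Outlier Radius]
For $t>0$, let $R_M(t)\in[0,\infty]$ be the smallest $R$ such that
\[
\Prob\left[|M(x)_i-q(x)_i|>R\right]\le e^{-t}\quad\text{for all $x$ and $i$}.
\]
Let $R^*(t)$ be the infimum of $R_M(t)$ over all $(\eps,\delta)$-DP mechanisms. We write $R_f$ for the radius of the mechanism that adds i.i.d.\ noise with density $f$.
\end{definition}

Our lower bounds allow $M$ to use the whole dataset in any way. Our upper bounds add i.i.d.\ noise, so they apply to any query whose differences on neighbors lie in $K$. Throughout,
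\[
p=\lceil\log(1/\delta)\rceil,\qquad L=\min\{p,\log(k/p)\},
\]
so that $e^{-p}\le\delta<e^{1-p}$. We work under the assumption
\begin{equation}\label{eq:assume}
0<\eps\le1,\qquad p\ge C\log(e/\eps),\qquad k\ge Cp,
\end{equation}
for a constant $C$ specified in each result. We associate with $K$ the quantities
\[
\phi(j)=\max_{v\in K}\sum_{i\le j}|v_i|,\qquad
B=\phi(p)+\sqrt p\,\max\left\{\norm v_2: v\in K,\ \norm v_\infty\le\phi(p)/p\right\}.
\]
The function $\phi(j)$ is nondecreasing and $\phi(j)/j$ is nonincreasing. The split into large and small coordinates in $B$ is familiar from Rademacher sums~\cite{MS}. We will see that $B/\eps$ is the order of the optimal typical error.

We use two elementary facts. First, i.i.d.\ noise $Y_1,\dots,Y_k$ with density proportional to $e^{-U}$ is $(\eps,\delta)$-DP if, for each $v\in K$, the privacy loss
\begin{equation}\label{eq:loss}
\sum_i\left(U(Y_i+v_i)-U(Y_i)\right)
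\end{equation}
exceeds $\eps$ with probability at most $\delta$. Second, let $W$ be convex and strictly increasing on $[0,\infty)$, with $W(0)=0$. If $Z\ge0$ has density proportional to $e^{-W}$, then
\begin{equation}\label{eq:exp}
\Prob[W(Z)>u]\le e^{-u},\qquad u\ge0,
\end{equation}
because the density of $W(Z)$ is $e^{-u}$ times a nonincreasing function.

\section{Achievable Error Tails}\label{sec:tails}

Suppose that the negative log-density of the noise has slope $\eps\xi(t)$ at the point where it has risen by $t$. A coordinate reaches this point with probability about $e^{-t}$. Several independent coordinates reach levels $t_1,\dots,t_n$ together with probability above $\delta$ roughly when $\sum_it_i\le p$. The privacy loss can then be about $\eps\sum_i|v_i|\xi(t_i)$. This suggests the following definition.

\begin{definition}[Admissible Slope]
A nondecreasing function $\xi:(0,\infty)\to(0,\infty)$, constant on $[p,\infty)$, is admissible if
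\begin{equation}\label{eq:adm}
\sum_{i=1}^n|v_i|\,\xi(t_i)\le1\quad\text{whenever } v\in K,\ \ t_1,\dots,t_n\ge1,\ \ \sum_{i=1}^nt_i\le p.
\end{equation}
We set
\[
\Lambda_\xi(t)=\int_0^t\frac{d\tau}{\xi(\tau)},\qquad
\Gamma(t)=\inf_{\xi\text{ admissible}}\Lambda_\xi(t).
\]
\end{definition}

Since $\xi$ is nondecreasing, $\Lambda_\xi(t)/t$ and $\Gamma(t)/t$ are nonincreasing. Taking all $t_i$ equal in~\eqref{eq:adm} gives
\begin{equation}\label{eq:xibound}
\xi(t)\le\frac1{\phi(\lfloor p/t\rfloor)}\le\frac{2t}{\phi(p)},\qquad1\le t\le p.
\end{equation}
Our main theorem says that condition~\eqref{eq:adm} governs every mechanism.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there is $C=C(\eta)$ such that the following holds under~\eqref{eq:assume}, for every symmetric $K$.
\begin{enumerate}
\item[(a)] For every admissible $\xi$ there is an even log-concave density $f$ such that i.i.d.\ noise with density $f$ is $(\eps,\delta)$-DP and
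\[
\eps R_f(t)\le(1+\eta)\Lambda_\xi(t)+CB\qquad\text{for all }t>0.
\]
\item[(b)] For every $(\eps,\delta)$-DP mechanism $M$ there is an admissible $\xi$ such that
\[
\Lambda_\xi(t)\le(1+\eta)\eps R_M(t)+CB\qquad\text{for all }0<t\le L.
\]
Moreover, $B\le C\eps R_M(C)$.
\end{enumerate}
Part (b) also holds with the function $R_M$ replaced by any constant $R$ such that $\Prob[\norm{M(x)-q(x)}_\infty>R]\le1/4$ for all $x$.
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{IEEEproof}

The idea of part (b) is as follows. After averaging, the error is an exchangeable vector. Given its empirical distribution, a few coordinates behave like independent draws, up to a constant factor in probability per coordinate. If the empirical tail fell too steeply at some levels $t_i$, an adversary could shift a few coordinates and detect the shift from their ranks among all the others. Hence, the empirical slopes nearly satisfy any one inequality in~\eqref{eq:adm} with high probability. Helly's theorem then supplies one slope that satisfies all of them.

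Combining the two parts, with a smaller $\eta$, gives the following.

\begin{corollary}\label{cor:iid}
For every $\eta\in(0,1)$ there is $C$ such that, under~\eqref{eq:assume} and for every symmetric $K$,
\begin{equation}\label{eq:formula}
|\eps R^*(t)-\Gamma(t)|\le\eta\Gamma(t)+CB,\qquad0<t\le L.
\end{equation}
Furthermore, for every $(\eps,\delta)$-DP mechanism $M$ there is an $(\eps,\delta)$-DP i.i.d.\ noise with an even log-concave density $f$ such that
\[
R_f(t)\le(1+\eta)R_M(t)+CR_M(C)\qquad\text{for all }0<t\le L.
\]
\end{corollary}

Asymptotic statements below refer to any sequence of parameters with
\begin{equation}\label{eq:limit}
t\to\infty,\qquad t\le L,\qquad\eps\le1,\qquad\log(1/\eps)=o(p).
\end{equation}
Along such a sequence, \eqref{eq:assume} eventually holds for each fixed $C$. Therefore, $\eps R^*(t)=(1+o(1))\Gamma(t)$ whenever $B=o(\Gamma(t))$.

\section{Optimality of the OSGT Mechanism}\label{sec:osgt}

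\subsection{Solving the Variational Problem}

For $1<r\le\infty$, let $\nu=r/(r-1)$, with $\nu=1$ for $r=\infty$. For an integer $s\ge1$, define
\begin{equation}\label{eq:G}
G(t,P)=\min_{\substack{a,b\ge0\\ sa+Pb=1}}\int_0^t(a+b\tau)^{-1/\nu}\,d\tau.
\end{equation}

\begin{proposition}\label{prop:var}
Let $K=\{v:\norm v_0\le s,\ \norm v_r\le1\}$, where $s<p\le k$. For $0<t\le p$,
\[
(1-s/p)\,G(t,p)\le\Gamma(t)\le G(t,p).
\]
If also $st\le2p$, then $G(t,p)=s^{1/\nu}t$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:var}.
\end{IEEEproof}

For $r=2$, the slopes in~\eqref{eq:G} are those whose square is affine in the level. This is exactly the OSGT family, together with its Laplace limit. Indeed, $W(y)=(y^2+2my)/(2\sigma^2)$ satisfies
\begin{equation}\label{eq:ode}
W'(y)^2=\frac{m^2}{\sigma^4}+\frac{2W(y)}{\sigma^2}.
\end{equation}

\subsection{The Sharp Constant for Sparse Euclidean Sensitivity}

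\begin{theorem}\label{thm:osgt}
Let $K=\{v:\norm v_0\le s,\ \norm v_2\le\Delta_2\}$. In the limit~\eqref{eq:limit}, uniformly over $1\le s\le k$,
\begin{equation}\label{eq:sharp}
R^*(t)=(1+o(1))\,\frac{\Delta_2}{\eps}\times
\begin{cases}
\sqrt s\,t,& st\le2p,\\
2\sqrt{p\,(t-p/s)},& st>2p.
\end{cases}
\end{equation}
In the first case, i.i.d.\ Laplace noise attains this value. In the second case, i.i.d.\ OSGT noise does. For $s\le p/\sqrt t$, its parameters can be taken as
\begin{equation}\label{eq:params}
\sigma^2=\frac{\kappa^2\Delta_2^2}{\eps^2}\cdot\frac{2p(st-p)}{st-2p},\qquad
\frac{m^2}{\sigma^2}=\frac{2p^2}{s(st-2p)},\qquad
\kappa=1+\sqrt{\frac sp}+\frac1p.
\end{equation}
For $s>p/\sqrt t$, one can take $m=0$ and $\sigma=(1+1/p)\Delta_2\sqrt{2p}/\eps$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:osgt}.
\end{IEEEproof}

To interpret the result, fix $\theta=st/p$ and measure the radius in units of $\Delta_2p/(\eps\sqrt s)$. To leading order, the usual calibrations give radius $\theta$ for Laplace noise and $2\sqrt\theta$ for Gaussian noise. For $\theta>2$, the optimum $2\sqrt{\theta-1}$ is smaller than both. It equals the Gaussian radius at level $t-p/s$. Thus, to first order in the exponent, the offset multiplies the Gaussian outlier probability by $\delta^{1/s}$, and no mechanism gains more.

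\begin{remark}[Largest Error]
Suppose that~\eqref{eq:limit} holds with $t=L$, that $\log k\le p$, and that $p=k^{o(1)}$. Then $\log(4k)=(1+o(1))L$, and so $\Gamma(\log(4k))=(1+o(1))\Gamma(L)$. By a union bound and the last sentence of Theorem~\ref{thm:main}, the right side of~\eqref{eq:sharp} is also the best bound on the largest of all $k$ errors that can hold with probability $3/4$. For the Euclidean ball, it is $(2+o(1))\Delta_2\sqrt{p\log k}/\eps$. The union bound for the Gaussian mechanism is then optimal even in its constant, in contrast to the case of the cube~\cite{DK,GKM}.
\end{remark}

\begin{remark}[Other Norms]
For the set in Proposition~\ref{prop:var}, we have $B\le2s^{1/\nu}$ and $G(t,p)\ge s^{1/\nu}\min\{t,p/s\}$. Hence, $\eps R^*(t)=(1+o(1))G(t,p)$ under~\eqref{eq:limit} whenever $s=o(p)$. For $r=\infty$, the substitution $\lambda=bt/a$ gives
\[
G(t,p)=p\inf_{\lambda>0}(1+\theta/\lambda)\log(1+\lambda).
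\]
This grows like $p\log\theta$, whereas calibrating to $\Delta_2=\sqrt s$ gives $2p\sqrt{\theta-1}$. The optimality of OSGT noise therefore depends on the Euclidean constraint.
\end{remark}

\subsection{One Noise for All Levels}

The parameters~\eqref{eq:params} depend on $t$. If constant factors are acceptable, this dependence can be removed for a large class of constraints.

\begin{theorem}\label{thm:all}
There is an absolute constant $C$ such that the following holds under~\eqref{eq:assume}. Let
\[
\Phi(t)=B+\int_1^t\phi(\lfloor p/\tau\rfloor)\,d\tau.
\]
\begin{enumerate}
\item[(a)] For every symmetric $K$, we have $\eps R^*(t)\ge\Phi(t)/C$ for $C\le t\le L$.
\item[(b)] Suppose that the symmetric set $K$ equals $\{v:\sum_i\Psi(|v_i|)\le1\}$, where $\Psi:[0,\infty)\to[0,\infty]$ is convex and $\Psi(0)=0$. Then a single $(\eps,\delta)$-DP i.i.d.\ noise satisfies $\eps R_f(t)\le C\Phi(t)$ for $1\le t\le p$.
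\item[(c)] Let $K=\{v:\norm v_1\le\Delta_1,\ \norm v_2\le\Delta_2\}$. The i.i.d.\ OSGT noise with $\sigma=4\Delta_2\sqrt p/\eps$ and $m=\eps\sigma^2/(2\Delta_1)$ is $(\eps,\delta)$-DP, and for $C\le t\le L$,
\[
R_f(t)\le\frac6\eps\min\left\{\Delta_1t,\ \Delta_2\sqrt{pt}\right\}\le CR^*(t).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Apply Theorem~\ref{thm:main}(b) with $\eta=1/2$. For $C(1/2)\le t\le L$, both $B$ and $\Lambda_\xi(t)$ are at most an absolute constant times $\eps R_M(t)$. Now use~\eqref{eq:xibound}.

(b) Let $1\le\tau\le p$ and $j=\lfloor p/\tau\rfloor$. If $u>\phi(j)/j$, then $j\Psi(u)>1$ by the definition of $\phi$. Since $\Psi(u)/u$ is nondecreasing, letting $u$ decrease to $\phi(j)/j$ shows that $\Psi(w)\ge w/\phi(j)$ for all $w>\phi(j)/j$. For smaller $w$, we have $w/\phi(j)\le1/j\le2\tau/p$. Thus,
\[
\frac{w}{\phi(\lfloor p/\tau\rfloor)}\le\Psi(w)+\frac{2\tau}p\qquad\text{for all }w\ge0.
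\]
Summing over coordinates shows that $\xi(\tau)=1/(3\phi(\lfloor p/\tau\rfloor))$, extended by its endpoint values outside $[1,p]$, is admissible. Apply Theorem~\ref{thm:main}(a).

(c) The ratio of the OSGT density to the $\mathcal N(0,\sigma^2)$ density decreases in $|y|$. Hence, $\E e^{\lambda Y_i}=\E\cosh(\lambda Y_i)\le e^{\lambda^2\sigma^2/2}$. The privacy loss is at most $(m\norm v_1+\langle v,Y\rangle+\norm v_2^2/2)/\sigma^2$. With probability at least $1-e^{-p}$, this is at most
\[
\frac\eps2+\frac{\sqrt2\,\eps}4+\frac{\eps^2}{32p}\le\eps.
\]
By~\eqref{eq:exp}, $R_f(t)\le\min\{\sigma^2t/m,\sigma\sqrt{2t}\}$, which gives the first inequality. Here $\phi(j)=\min\{\Delta_1,\Delta_2\sqrt j\}$, so
\[
\Phi(t)\ge t\,\phi(\lfloor p/t\rfloor)\ge\min\left\{\Delta_1t,\ \Delta_2\sqrt{pt/2}\right\}.
\]
The second inequality follows from (a), after enlarging $C$.
\end{IEEEproof}

\begin{remark}[The Range of Levels]
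Corollary~\ref{cor:iid} needs some upper limit on $t$ in terms of $k$. Take $K=[-1,1]^k$, with $k/p\ge1$ fixed and $p\to\infty$. The correlated noise of~\cite{SU} has $\eps\norm Y_\infty$ distributed as $\mathrm{Gamma}(k,1)$, so its radius at level $p$ is $O(p/\eps)$. An i.i.d.\ noise that is private for this cube is also private for $k$-sparse vectors with entries in $[-1,1]$, in any higher dimension. Theorem~\ref{thm:all}(a), applied in a dimension large enough that $L=p$, shows that its radius at level $p$ is $\Omega(p\log p/\eps)$.
\end{remark}

\section{Conclusions}\label{sec:concl}

For high-dimensional sums with symmetric sensitivity, and in the parameter range~\eqref{eq:assume} with $t\le L$, we reduced the problem of minimizing outliers to the choice of one admissible slope. Correlation and data dependence gain at most a factor close to one and a multiple of the typical error. For sparse records of bounded Euclidean norm, the asymptotically optimal slope is that of an offset-symmetric Gaussian or of its Laplace limit.

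The constants in our lower bounds are large, so the results do not certify near-optimality at particular small parameter values. They also do not rule out gains on datasets of bounded size. Finding the sharp constant for general $K$ when $B$ and $\Gamma(t)$ are comparable is left for future work.

\appendices

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:upper}

It suffices to take $\eta\le1/10$ and obtain a factor $1+O(\eta)$. We write $C_\eta$ for constants depending only on $\eta$.

\emph{The density.} Define
\[
g(t)=\begin{cases}(1-3\eta)\,\eps\,\xi((1-2\eta)t),&t\ge2,\\0,&t<2.\end{cases}
\]
By~\eqref{eq:xibound}, for $t\ge0$ we have $\phi(1)g(t)\le(1-3\eta)\eps$ and $g(t)\le2\eps t/\phi(p)$. By admissibility and symmetry, for any $v\in K$, index set $I$ and $t_i\ge0$,
\begin{equation}\label{eq:gadm}
\sum_{i\in I}t_i\le\frac p{1-2\eta}\quad\Longrightarrow\quad\sum_{i\in I}|v_i|g(t_i)\le(1-3\eta)\eps.
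\end{equation}
Let $A\ge1/\eta$ be a constant, chosen below in terms of $\eta$, and put
\[
\omega=\frac{\eta\eps}{\phi(p)},\qquad R_0=\frac{AB}\eps,\qquad\rho=\omega R_0=\frac{A\eta B}{\phi(p)}\ge1.
\]
Define a convex increasing function $W$ by $W^{-1}(t)=\int_0^t(2\omega+g(\tau-1))^{-1}d\tau$. Let $f$ be proportional to $e^{-U}$, where
\[
U(y)=\begin{cases}-2\log\left(1+\omega(R_0-|y|)\right),&|y|\le R_0,\\W(|y|-R_0),&|y|>R_0.\end{cases}
\]
Let $U_0$ equal $U$ on $[-R_0,R_0]$ and $2\omega(|y|-R_0)$ elsewhere, and let $U_1=U-U_0$. Both $U_0$ and $U_1$ are even and convex, so $f$ is even and log-concave. Set
\[
T(y)=W\left((|y|-R_0)_+\right),\qquad z(y)=\frac1{1+\omega(R_0-|y|)_+}.
\]
The integral of $e^{-U}$ over $[-R_0,R_0]$ is at least $2\rho^3/(3\omega)$. Over the complement, it is at most $1/\omega$. Together with~\eqref{eq:exp}, this gives, for $Y$ with density $f$ and $u\ge0$,
\begin{equation}\label{eq:moments}
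\Prob[T(Y)>u]\le\min\{1,2\rho^{-2}\}\,e^{-u},\qquad
\E z(Y)^2\le\frac{2R_0+1/\omega}{2\rho^3/(3\omega)}\le\frac5{\rho^2}.
\end{equation}
In particular,
\[
R_f(t)\le R_0+W^{-1}(t)\le\frac{AB}\eps+\frac3{2\omega}+\frac{\Lambda_\xi(t)}{(1-3\eta)(1-2\eta)\eps},
\]
which is the required accuracy.

\emph{Increments.} Let $|u|\le\phi(1)$. All slopes of $U$ and $T$ are at most $\eps/\phi(1)$ in absolute value. A shift by $u$ therefore changes each of them by at most one. Also, $1/z$ is $\omega$-Lipschitz and at least one, and $\omega|u|\le1/2$, so $z(y+u)\le2z(y)$. Since $|U_0'|=2\omega z$ and $|U_1'|=g(T-1)$ almost everywhere,
\begin{equation}\label{eq:incr}
|U_0(y+u)-U_0(y)|\le|u|\min\{2\omega,4\omega z(y)\},\qquad
|U_1(y+u)-U_1(y)|\le|u|\,g(T(y)).
\end{equation}

\emph{Privacy.} Fix $v\in K$ and write $T_i=T(Y_i)$. Partition the coordinates into
\[
I_1=\left\{i:|v_i|>\frac{\phi(p)}p\right\},\qquad
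I_3=\left\{i:|v_i|\le\frac{\eta\phi(p)}{12p}\right\},
\]
and the remaining set $I_2$. Then $|I_1|<p$ and $\sum_{i\notin I_1}v_i^2\le B^2/p$. Consequently,
\[
|I_1\cup I_2|\le\frac{145\,pB^2}{\eta^2\phi(p)^2}=\frac{145\,p\rho^2}{A^2\eta^4}.
\]
We split the privacy loss~\eqref{eq:loss} into three parts.

First, the increments of $U_0$ on $I_1$ sum to at most $2\omega\phi(p)=2\eta\eps$.

Second, by~\eqref{eq:gadm} and~\eqref{eq:incr}, the increments of $U_1$ on $I_1\cup I_2$ sum to at most $(1-3\eta)\eps$, unless $\sum_{i\in I_1\cup I_2}T_i>p/(1-2\eta)$. By~\eqref{eq:moments}, $\E e^{(1-\eta)T_i}\le1+2/(\eta\rho^2)$. The exception therefore has probability at most
\[
\exp\left(\frac{290\,p}{A^2\eta^5}-\frac{(1-\eta)p}{1-2\eta}\right)\le e^{-p-\eta p/2}\le\frac\delta2,
\]
provided that $A$ and $p$ are large in terms of $\eta$.

Third, let $X_i$ be the increment of $U_0$ for $i\in I_2$, and the increment of $U$ for $i\in I_3$. Put
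\[
\lambda=\frac{3p}{\eta\eps},\qquad S_i=\omega\left(4z(Y_i)+2T_i/\eta\right).
\]
By~\eqref{eq:incr}, $|X_i|\le|v_i|S_i$ and $\lambda|X_i|\le6+T_i/2$. By~\eqref{eq:moments}, $\E[S_i^2e^{T_i/2}]\le C_\eta/R_0^2$, with $C_\eta$ independent of $A$.

To bound the mean, let $\ell_i=U(Y_i+v_i)-U(Y_i)$. The increment of $U_1$ has nonnegative mean, because $U_1$ is even and convex and $Y_i$ is symmetric. Since $\E e^{-\ell_i}=1$ and $|\ell_i|\le1$,
\[
\E X_i\le\E\ell_i=\E\left[e^{-\ell_i}-1+\ell_i\right]\le\E\ell_i^2\le v_i^2\,\E S_i^2.
\]
Using $e^w\le1+w+w^2e^{|w|}/2$ and $\lambda\ge1$, we obtain $\E e^{\lambda X_i}\le\exp(C_\eta\lambda^2v_i^2/R_0^2)$. Thus, for $A$ large enough,
\[
\Prob\Big[\sum_{i\notin I_1}X_i>\eta\eps\Big]\le\exp\left(\frac{9C_\eta p}{\eta^2A^2}-3p\right)\le e^{-2p}\le\frac\delta2.
\]
With probability at least $1-\delta$, the three parts sum to at most $\eps$. \hfill$\square$

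\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}

Again, it suffices to take $\eta\le1/10$ and obtain a factor $1+O(\eta)$. Set
\[
\gamma=\eta^3/4,\qquad\tau_0=4\gamma^{-2}\log(16e/\gamma^2),\qquad\tau_j=(1+\eta)^j\tau_0,\qquad h=\gamma p/\eps.
\]
Let $J$ be the largest integer with $\tau_J\le(1-2\eta)L$. We take $C$ in~\eqref{eq:assume} large in terms of $\eta$. In particular, $1\le J\le p$, $\tau_J\le L-2$ and $k\ge3p$.

\subsection{Reduction to Symmetric Noise}

\begin{lemma}\label{lem:avg}
For every finite $F\subset K$ there is a random vector $Y$, whose law is invariant under permutations and sign changes of the coordinates, with the following properties. For all $i$ and $t$, $\Prob[|Y_i|>R_M(t)]\le e^{-t}$. If $d$ is a sum of at most $H$ elements of $F$, with repetition allowed, then
\begin{equation}\label{eq:group}
\Prob[Y+d\in A]\le e^{H\eps}\left(\Prob[Y\in A]+2H\delta\right)\quad\text{for all Borel }A.
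\end{equation}
Any tail bound on $\norm{M(x)-q(x)}_\infty$ that holds for all $x$ also holds for $\norm Y_\infty$.
\end{lemma}
\begin{IEEEproof}
Enlarge $F$ so that it is invariant under signed permutations. Let $X$ be a dataset in which the multiplicities of the elements of $F$ are independent and uniform on $\{1,\dots,\lceil1/\delta\rceil\}$. For $v\in F$, let $X'$ be $X$ with one more copy of $v$. The laws of $X$ and $X'$ are within total variation distance $\delta$. With $Z=M(X)-q(X)$, we get
\[
\Prob[Z+v\in A]\le\Prob[M(X')-q(X)\in A]+\delta\le e^\eps\Prob[Z\in A]+2\delta.
\]
Let $Y$ be an independent uniformly random signed permutation of $Z$. It satisfies the same inequality and inherits the tail bounds. Iterating the inequality gives~\eqref{eq:group}.
\end{IEEEproof}

\subsection{The Empirical Tail Cannot Fall Quickly}

For $z\in\R^k$ and $y\in\R$, define
\[
N_z(y)=|\{i:z_i\ge y\}|,\qquad T_z(y)=\log\frac{k+p}{N_z(y)+p}.
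\]
The function $T_z$ is a nonnegative, nondecreasing, left-continuous step function. It depends only on the multiset of entries of $z$. Changing at most $p$ entries changes it by at most $\log2$.

\begin{lemma}\label{lem:rank}
Let $d$ have nonnegative entries and be supported on the first $n\le p/\tau_0$ coordinates. Suppose that $d$ is a sum of at most $h+n+1$ elements of $F$, and let $Y$ be as in Lemma~\ref{lem:avg}. With probability at least $1-e^{-\gamma^2p/5}$, all $y_1,\dots,y_n$ with
\[
\max_iT_Y(y_i)\le L-2,\qquad\sum_iT_Y(y_i)\le(1-2\gamma)p
\]
satisfy
\[
\sum_{i=1}^n\left(T_Y(y_i+d_i)-T_Y(y_i)\right)\le(1+\gamma)\gamma p.
\]
\end{lemma}
\begin{IEEEproof}
For an integer $0\le u\le(1-2\gamma)p$, let $E_u$ be the event that there is a violating tuple with $\sum_iT_Y(y_i)\in[u,u+1)$. This event depends only on the multiset of entries of $Y$. Put
\[
A_u=\Big\{z:\sum_{i\le n}T_z(z_i)\ge u+(1+\gamma)\gamma p-n\log2\Big\}.
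\]

Condition on a multiset in $E_u$ and fix a violating tuple as above. The vector $Y$ is a uniformly random ordering of the multiset. Since $T_Y(y_i)\le\log(k/p)-2$, we have $N_Y(y_i)+p\ge4p$. The conditional probability that $Y_i\ge y_i$ for all $i\le n$ is therefore at least
\[
\prod_{i\le n}\frac{N_Y(y_i)-p}k\ge\prod_{i\le n}\frac{e^{-T_Y(y_i)}}2\ge2^{-n}e^{-u-1}.
\]
In that case $T_{Y+d}(Y_i+d_i)\ge T_Y(y_i+d_i)-\log2$ for each $i\le n$, and so $Y+d\in A_u$. Hence,
\begin{equation}\label{eq:ranklow}
\Prob[Y+d\in A_u]\ge2^{-n}e^{-u-1}\Prob[E_u].
\end{equation}

Next, let $r_i$ be the rank of $Y_i$ from the top, with ties broken at random. Then $N_Y(Y_i)\ge r_i$, and $r_1,\dots,r_n$ are sampled without replacement from $\{1,\dots,k\}$. For $\lambda=1-\gamma^2/2$,
\[
\E\exp\Big(\lambda\sum_{i\le n}T_Y(Y_i)\Big)
\le\bigg(\frac1{k-p}\sum_{r=1}^k\Big(\frac{k+p}{r+p}\Big)^\lambda\bigg)^n
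\le\left(\frac{k+p}{(k-p)(1-\lambda)}\right)^n
\le\left(\frac4{\gamma^2}\right)^n.
\]
Since $u+(1+\gamma)\gamma p\le p$, Markov's inequality gives
\begin{equation}\label{eq:rankup}
\Prob[Y\in A_u]\le(8/\gamma^2)^n\,e^{-u-\gamma p-\gamma^2p/2}.
\end{equation}
Apply~\eqref{eq:group} with $H=\lfloor h+n+1\rfloor$. Here $H\le p/\eps$ and $H\eps\le\gamma p+n+1$. By~\eqref{eq:ranklow}, \eqref{eq:rankup} and $\delta<e^{1-p}$,
\[
\Prob[E_u]\le e^2\left(\frac{16e}{\gamma^2}\right)^ne^{-\gamma^2p/2}+\frac{2e^3p}\eps(2e)^ne^{-\gamma p}\le\frac{50p}\eps\,e^{-\gamma^2p/4}.
\]
The last step uses $n\le p/\tau_0$. There are at most $p$ values of $u$, so~\eqref{eq:assume} completes the proof.
\end{IEEEproof}

\subsection{Empirical Slopes}

Define the empirical quantiles and the slopes between them by
\[
\zeta_j=\max\{y:T_Y(y)\le\tau_j\}\quad(0\le j\le J),\qquad
\alpha_j=\frac{\eta\tau_j}{\zeta_{j+1}-\zeta_j}\in(0,\infty]\quad(0\le j<J).
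\]
A \emph{test} consists of a nonzero vector $v\in K$ with nonnegative entries and support $I$, and indices $j_i\in\{0,\dots,J-1\}$ such that $\sum_{i\in I}\tau_{j_i+1}\le(1-2\eta)p$. A vector $\alpha$ \emph{passes} the test if
\begin{equation}\label{eq:test}
\sum_{i\in I}v_i\alpha_{j_i}\le(1+3\eta)\eps.
\end{equation}

\begin{lemma}\label{lem:test}
For each test there is a finite $F_0\subset K$ such that, whenever $F\supset F_0$, the empirical slopes pass it with probability at least $1-e^{-\gamma^2p/10}$.
\end{lemma}
\begin{IEEEproof}
Consider positive integers $(n_i)_{i\in I}$ with sum $n\le p/\tau_0$. There are at most $2^{p/\tau_0}$ choices. For each choice, divide the first $n$ coordinates into consecutive blocks of sizes $n_i$. Let $d$ equal $hv_i/n_i$ on block $i$, and zero outside the blocks.

Placing each $v_i$ at a random position of its block shows that $d/h$ lies in the convex hull of $K\cap\R^n$. By Carath\'eodory's theorem, $d=\sum_{l=1}^{n+1}c_lw_l$ with $w_l\in K$, $c_l\ge0$ and $\sum_lc_l=h$. Each nonzero term is the sum of $\lceil c_l\rceil$ copies of $(c_l/\lceil c_l\rceil)w_l\in K$. Let $F_0$ contain these vectors for all choices of $(n_i)$. The conclusion of Lemma~\ref{lem:rank} then holds for all the vectors $d$ at once, except with probability $2^{p/\tau_0}e^{-\gamma^2p/5}\le e^{-\gamma^2p/10}$. We show that this event implies~\eqref{eq:test}.

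First observe that for every $j<J$ and $D>0$ there is $y$ with
\begin{equation}\label{eq:step}
T_Y(y)\le\tau_{j+1},\qquad T_Y(y+D)-T_Y(y)\ge\frac{\eta\tau_jD}{\zeta_{j+1}-\zeta_j+D}.
\end{equation}
Indeed, walk from $\zeta_j$ in steps of length $D$ until the first point beyond $\zeta_{j+1}$. This takes at most $1+(\zeta_{j+1}-\zeta_j)/D$ steps and raises $T_Y$ by at least $\tau_{j+1}-\tau_j=\eta\tau_j$.

Suppose that~\eqref{eq:test} fails. Choose finite numbers $0<a_i\le\alpha_{j_i}$ with $\sum_iv_ia_i=(1+3\eta)\eps$, and set
\[
n_i=1+\left\lfloor\frac{hv_ia_i}{\eta^2\tau_{j_i}}\right\rfloor,\qquad D_i=\frac{hv_i}{n_i}.
\]
Then
\[
\sum_in_i\tau_{j_i+1}\le(1-2\eta)p+\frac{(1+\eta)(1+3\eta)\gamma p}{\eta^2}\le(1-2\gamma)p.
\]
In particular, $\sum_in_i\le p/\tau_0$, so $(n_i)$ is one of the choices above. For every coordinate of block $i$, take the point given by~\eqref{eq:step} with $j=j_i$ and $D=D_i$. These points satisfy the conditions of Lemma~\ref{lem:rank}. We have $\zeta_{j_i+1}-\zeta_{j_i}\le\eta\tau_{j_i}/a_i$ and $D_ia_i\le\eta^2\tau_{j_i}$, so each increment in block $i$ is at least $D_ia_i/(1+\eta)$. The increments thus sum to at least
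\[
\frac{h\sum_iv_ia_i}{1+\eta}=\frac{1+3\eta}{1+\eta}\,\gamma p>(1+\gamma)\gamma p,
\]
a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:acc}
For every finite $F\subset K$, with probability at least $1/4$,
\begin{equation}\label{eq:acc}
\sum_{l<j}\frac{\eta\tau_l}{\alpha_l}\le R_M(\tau_{j+1})\qquad\text{for all }1\le j\le J.
\end{equation}
The same holds with $R_M$ replaced by a constant $R$ as in the last sentence of Theorem~\ref{thm:main}.
\end{lemma}
\begin{IEEEproof}
The left side equals $\zeta_j-\zeta_0$. By sign symmetry, $N_Y(0)\ge k/2$ with probability at least $1/2$, and then $\zeta_0\ge0$.

By Markov's inequality, at most $ke^{-\tau_j}/2$ entries of $Y$ exceed $R_M(\tau_{j+1})$, except with probability $2e^{-\eta\tau_j}$. Since $p\le ke^{-\tau_j-2}$, this implies $T_Y(y)>\tau_j$ for all $y>R_M(\tau_{j+1})$. Thus, $\zeta_j\le R_M(\tau_{j+1})$. The failure probabilities sum to less than $1/4$, because $\tau_j\ge(1+j\eta)\tau_0$ and $\tau_0\ge64\eta^{-6}$.

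For the last assertion, use instead that $\zeta_j\le\norm Y_\infty$ for all $j$.
\end{IEEEproof}

\subsection{One Slope That Passes Every Test}

Let $S$ be the set of $\alpha\in[0,(1+3\eta)\eps/\phi(1)]^J$ satisfying~\eqref{eq:acc}, with the convention $1/0=\infty$. This set is compact and convex, and it does not depend on $F$. Its $J$ coordinatewise upper bounds are themselves tests, with $v=(\phi(1),0,\dots,0)$.

Take any $J+1$ further tests, and let $F$ contain the sets $F_0$ of all $2J+1$ tests. By Lemmas~\ref{lem:test} and~\ref{lem:acc}, the empirical slopes belong to $S$ and pass the chosen tests with probability at least
\[
1/4-(2J+1)e^{-\gamma^2p/10}>0.
\]
Helly's theorem states that a family of compact convex subsets of $\R^J$ has a common point if every subfamily of at most $J+1$ sets does. Apply it to the intersections of $S$ with the half-spaces~\eqref{eq:test}. We obtain a deterministic $\alpha\in S$ that passes every test.

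The running maxima $\bar\alpha_j=\max_{l\le j}\alpha_l$ also pass every test, because lowering the indices of a test gives another test. Let $c=1/(1-2\eta)$. Define $\xi(t)=\eta/\phi(p)$ for $t<c\tau_1$. For $t\ge c\tau_1$, define
\[
\xi(t)=\frac\eta{\phi(p)}+\frac{(1-\eta)\,\bar\alpha_j}{(1+3\eta)\,\eps},
\]
where $j$ is the largest index below $J$ with $c\tau_{j+1}\le t$. This function is nondecreasing, and it is constant on $[p,\infty)$ because $c\tau_J\le p$. A sum in~\eqref{eq:adm} has at most $p$ terms, so the constant part of $\xi$ contributes at most $\eta$. The terms with $t_i\ge c\tau_1$ and $v_i\ne0$, if any, form a test. The other part of $\xi$ therefore contributes at most $1-\eta$. Hence, $\xi$ is admissible.

By~\eqref{eq:acc}, for $0\le j\le J$,
\[
\Lambda_\xi(c\tau_{j+1})\le\frac{c\tau_1\phi(p)}\eta+\frac{c(1+\eta)(1+3\eta)}{1-\eta}\,\eps R_M(\tau_{j+1}).
\]
For $\tau_1\le t\le L$, choose the largest $j\le J$ with $\tau_{j+1}\le t$. Then $t\le c\tau_{j+1}$. For $j<J$ this follows from $1+\eta\le c$, and for $j=J$ from the definition of $J$. By monotonicity,
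\[
\Lambda_\xi(t)\le(1+O(\eta))\,\eps R_M(t)+c\tau_1B/\eta.
\]
For $t<\tau_1$, the same bound is immediate. This proves the first assertion of part (b).

\subsection{The Bound on $B$}

Let $n=\lfloor(1-2\eta)p/\tau_1\rfloor\ge p/(2\tau_1)$. The tests with all $j_i=0$ give $\alpha_0\phi(n)\le2\eps$. Combining this with~\eqref{eq:acc} for $j=1$,
\begin{equation}\label{eq:phi}
\phi(p)\le2\tau_1\phi(n)\le4\tau_1\eps/\alpha_0\le5\eps R_M(\tau_2)/\eta.
\end{equation}

Now fix a nonzero $v\in K$ with $0\le v_i\le\phi(p)/p$ for all $i$, and apply Lemma~\ref{lem:avg} with $F=\{v\}$. Put
\[
H=\lfloor p/(4\eps)\rfloor,\qquad d=Hv,\qquad\bar R=\max\{R_M(\log4),\,H\phi(p)/p\}.
\]
We may assume that $\bar R$ is finite. Let $\psi$ clip its argument to $[-2\bar R,2\bar R]$, and let $\Sigma(z)=\sum_id_i\psi(z_i)$. Since $0\le d_i\le\bar R$,
\[
\Sigma(Y+d)-\Sigma(Y)\ge\sum_id_i^2\,\mathbf 1\{|Y_i|\le\bar R\}.
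\]
Each indicator vanishes with probability at most $1/4$. By Markov's inequality, the right side is at least $\norm d_2^2/2$ with probability at least $1/2$. Given the absolute values of the entries of $Y$, the variable $\Sigma(Y)$ is a sum with independent uniform signs. It is therefore nonnegative with conditional probability at least $1/2$, and Hoeffding's inequality applies to it. By~\eqref{eq:group},
\[
\frac14\le\Prob\left[\Sigma(Y+d)\ge\frac{\norm d_2^2}2\right]\le e^{p/4}\left(\exp\left(-\frac{\norm d_2^2}{32\bar R^2}\right)+2H\delta\right).
\]
Assumption~\eqref{eq:assume} gives $2H\delta e^{p/4}\le1/8$ and $\log8\le p/4$. Hence, $\norm d_2^2\le16p\bar R^2$, and
\[
\sqrt p\,\norm v_2\le4p\bar R/H\le\max\{32\eps R_M(\log4),\,4\phi(p)\}.
\]
With~\eqref{eq:phi}, this proves $B\le C\eps R_M(C)$.

The accuracy of $M$ entered only through Lemma~\ref{lem:acc} and the bound $\Prob[|Y_i|>R_M(\log4)]\le1/4$. Both hold with the constant $R$ in the last sentence of the theorem, so that sentence is proved as well. \hfill$\square$

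\section{Proof of Proposition~\ref{prop:var}}\label{app:var}

We use the complete mixability theorem of Wang and Wang~\cite{WW}: \emph{if a distribution has a nonincreasing density on $[0,t]$, no mass elsewhere, and mean $\mu\ge t/s$, then there are random variables $u_1,\dots,u_s$, each with this distribution, whose sum equals $s\mu$ almost surely.}

By H\"older's inequality and its equality case, condition~\eqref{eq:adm} says that $\sum_{i\le n}\xi(t_i)^\nu\le1$ whenever $n\le s$, $t_i\ge1$ and $\sum_it_i\le p$. Thus, $(a+b\min\{\tau,p\})^{1/\nu}$ is admissible when $a,b\ge0$ and $sa+pb=1$. This gives $\Gamma(t)\le G(t,p)$.

For $t\le P$, consider the problem of minimizing $\int_0^td\tau/\xi(\tau)$ over positive measurable $\xi$, subject to
\begin{equation}\label{eq:relax}
\sum_{i=1}^s\xi(u_i)^\nu\le1\quad\text{whenever }u_i\in(0,t],\ \ \sum_iu_i\le P.
\end{equation}
Every $\xi_*(\tau)=(a+b\tau)^{1/\nu}$ with $a,b\ge0$ and $sa+Pb=1$ is feasible. We show that one of these is optimal. For $a>0$, let $w$ be the probability density on $[0,t]$ proportional to $\xi_*^{-\nu-1}$. It is nonincreasing.

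If $st\le2P$, take $a=1/s$ and $b=0$, so that $w$ is uniform. For $s\ge2$, the mixability theorem gives variables $u_i$ with density $w$ and sum $st/2\le P$. For $s=1$, we have $u_1\le t\le P$ directly.

If $st>2P$, note that the mean of $w$ depends continuously on $a/b$. It tends to $0$ as $a/b\to0$ and to $t/2$ as $a/b\to\infty$. Choose $a/b$ so that the mean is $P/s$. Since $P/s\ge t/s$, the theorem gives variables $u_i$ with density $w$ and sum $P$.

In both cases, taking expectations in~\eqref{eq:relax} shows that every feasible $\xi$ satisfies
\[
\int_0^t\xi^\nu w\,d\tau\le\frac1s=\int_0^t\xi_*^\nu w\,d\tau.
\]
By the convexity of $y\mapsto y^{-1/\nu}$,
\[
\int_0^t\frac{d\tau}\xi\ge\int_0^t\frac{d\tau}{\xi_*}-\frac1\nu\int_0^t\xi_*^{-\nu-1}\left(\xi^\nu-\xi_*^\nu\right)d\tau\ge\int_0^t\frac{d\tau}{\xi_*}.
\]
The optimum under~\eqref{eq:relax} is therefore $G(t,P)$, and it equals $s^{1/\nu}t$ when $st\le2P$.

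Finally, an admissible $\xi$ satisfies~\eqref{eq:relax} with $P=p-s$, as one sees by taking $t_i=u_i+1$ and using monotonicity. A change of variables gives $G(\lambda t,\lambda p)=\lambda G(t,p)$. With $\lambda=1-s/p$, we conclude that
\[
\Gamma(t)\ge\Gamma(\lambda t)\ge G(\lambda t,\lambda p)=\lambda G(t,p).
\]
This completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:osgt}}\label{app:osgt}

By scaling, assume $\Delta_2=1$.

\emph{The value of $G$.} For $st\le2p$, Proposition~\ref{prop:var} gives $G(t,p)=\sqrt s\,t$. Let $st>2p$, and write $u=\sqrt a$ and $w=\sqrt{a+bt}$. The integral in~\eqref{eq:G} is $2t/(u+w)$, and the constraint becomes $(s-p/t)u^2+(p/t)w^2=1$. By the Cauchy--Schwarz inequality,
\[
(u+w)^2\le\frac1{s-p/t}+\frac tp=\frac{t^2}{p(t-p/s)}.
\]
Equality holds for the feasible values
\begin{equation}\label{eq:ab}
a=\frac p{s(st-p)},\qquad b=\frac{st-2p}{p(st-p)}.
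\end{equation}
Hence, $G(t,p)=2\sqrt{p(t-p/s)}$.

\emph{Lower bound.} First let $s\le p/\sqrt t$. Then $s/p\to0$, so $\Gamma(t)=(1+o(1))G(t,p)$. Moreover, $B\le2\sqrt s$ and $G(t,p)\ge\sqrt s\min\{t,p/s\}\ge\sqrt{st}$. Thus, $B=o(\Gamma(t))$, and~\eqref{eq:formula} gives~\eqref{eq:sharp}.

If $s>p/\sqrt t$, restrict the mechanism to records with at most $s'=\lfloor p/\sqrt t\rfloor$ nonzero entries. We have $s'\ge1$ since $t\le p$, and $p/s\le p/s'\le2\sqrt t=o(t)$. The previous case gives $\eps R^*(t)\ge(2-o(1))\sqrt{pt}$, as required.

\emph{Upper bound.} Laplace noise of scale $\sqrt s/\eps$ is $(\eps,0)$-DP and has radius $\sqrt s\,t/\eps$. This settles the case $st\le2p$.

Let $st>2p$ and take the parameters~\eqref{eq:params}. By~\eqref{eq:ode}, the OSGT exponent $W$ satisfies
\[
W'=\frac\eps\kappa\sqrt{a+bW},\qquad\frac1{2\sigma^2}=\frac{\eps^2b}{4\kappa^2},
\]
with $a,b$ as in~\eqref{eq:ab}. Fix $v\in K$, with support $I$. By~\eqref{eq:exp}, the sum $\sum_{i\in I}W(|Y_i|)$ is stochastically dominated by a $\mathrm{Gamma}(s,1)$ variable. The latter exceeds $s+\sqrt{2sp}+p$ with probability at most $e^{-p}$~\cite{LM}. So with probability at least $1-\delta$, the sum is at most $P=(\sqrt p+\sqrt s)^2$. On this event, the privacy loss is at most
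\[
\sum_{i\in I}|v_i|W'(|Y_i|)+\frac{\norm v_2^2}{2\sigma^2}
\le\frac\eps\kappa\sqrt{sa+bP}+\frac{\eps^2b}{4\kappa^2}
\le\frac\eps\kappa\left(\sqrt{\frac Pp}+\frac1{4p}\right)\le\eps,
\]
where we used the Cauchy--Schwarz inequality and $sa+pb=1$. The mechanism is therefore $(\eps,\delta)$-DP. By~\eqref{eq:exp} again,
\[
R_f(t)\le W^{-1}(t)=\frac\kappa\eps\int_0^t\frac{d\tau}{\sqrt{a+b\tau}}=\frac{2\kappa}\eps\sqrt{p(t-p/s)}.
\]
For $s\le p/\sqrt t$, we have $\kappa\to1$.

Finally, let $s>p/\sqrt t$, $m=0$ and $\sigma=(1+1/p)\sqrt{2p}/\eps$. With probability at least $1-e^{-p}$, the Gaussian privacy loss is at most $\sqrt{2p}/\sigma+1/(2\sigma^2)\le\eps$. The radius is at most $\sigma\sqrt{2t}=(2+o(1))\sqrt{pt}/\eps$. This agrees with~\eqref{eq:sharp} because $p/s=o(t)$. \hfill$\square$

\end{document}
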